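# Adaptive Tensor Completion via Dimension Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Krishnamurthy and Singh that adaptive sampling exactly recovers an $n\times\cdots\times n$ tensor of order $T$ and rank $r$ from $O(nr^{T-1/2}\log r)$ entries, at fixed order, coherence and confidence. The proof uses no concentration inequality and estimates no residual or singular value. It shows that a few random samples are injective on a fixed list of subspaces, after which the algorithm is correct by linear algebra. The same argument allows sample sizes smaller by a factor of at least $36\sqrt r$.

## 1 Introduction

In many completion problems the observer can choose the next entry after seeing the previous ones. Krishnamurthy and Singh [9] showed that this freedom allows a low-rank tensor to be recovered from a number of entries that is linear in its side lengths, with no assumption on its last mode. Their algorithm inspects a few entries of each slice and recursively completes the slices that show a new direction.

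Their analysis estimates the size of a subsampled residual. The algorithm, however, only asks whether that residual is zero. This depends on the kernel of the sampling map, and the dimension of the kernel can be followed one draw at a time. We build the whole proof on that observation.

### 1.1 Contributions

1. We give a self-contained proof of the main theorem of [9], with the same algorithm, hypotheses and constants. It consists of one application of Cauchy–Schwarz, one dimension count and one induction.
2. The proof removes a factor of $\sqrt r$ from the sample sizes, as conjectured in [9], and keeps a single logarithm with leading constant one.
3. We account for the cost of runs in which a recursive call returns a wrong answer. The count in [9] leaves these runs out.

## 2 Related Work

The proof in [9] rests on a subspace detection theorem. That theorem combines two applications of Bernstein's inequality with a matrix concentration bound from Balzano *et al.* [2]. Applying it requires coherence bounds for the candidate subspaces and for the residuals. The same authors later refined this approach to $O(nr\mu_0\log^2r)$ entries for matrices [10]. To our recollection, the thesis [8] extends the refinement to tensors, so we do not claim the exponent $T-1$ as new.

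Balcan and Zhang [1] reached $O(nr\mu_0\log r)$ entries for matrices using the matrix Chernoff inequality. That inequality is the standard way to show that sampling preserves rank; see also Zhang *et al.* [12].

Elementary arguments exist for related problems. Ramazanli and Póczos [11] use the fact that a sample preserves linear independence if no nonzero vector of the column space vanishes on it. We use the same fact. They analyze matrix algorithms through the sparsest vector of that space. Gomez-Leos and López [4] follow the dimension of a sampled span in rank-one tensor completion. In our setting, a bound on the sparsest vector alone leads to about $r^t\mu_0^{t-1}$ draws at order $t$, which for large $r$ is more than [9] allows. One needs to know that larger kernels shrink faster.

Geometric decay of an expected rank deficit is a familiar idea in matroid sampling; see Karger [7] and Călinescu *et al.* [3] for sampling theorems of this kind. Hariri [5, Section 3] gives a direct span argument for recovering a matrix from random rows and columns. We know that argument only from the summary in its introduction, and it may coincide with our proof of Theorem 3. We claim no priority for that theorem. Our contribution is the complete elementary proof for the recursive tensor algorithm.

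Other algorithms need fewer samples under additional assumptions on the factors, for example that of Haselby *et al.* [6].

## 3 Definitions and Preliminaries

Let $T\ge2$, and let
$$\mathbb M=\sum_{k=1}^r a_k^{(1)}\otimes\cdots\otimes a_k^{(T)}\in\mathbb R^{n_1\times\cdots\times n_T}$$
be nonzero. The factors may be linearly dependent. Put
$$A^{(t)}=\operatorname{span}\{a_k^{(t)}\}_{k=1}^r,\qquad S_t=\operatorname{span}\{a_k^{(1)}\otimes\cdots\otimes a_k^{(t)}\}_{k=1}^r.$$
A **slice** of a tensor is obtained by fixing its last index. A **subtensor** of order $t$ is obtained by fixing the last $T-t$ indices of $\mathbb M$. Every subtensor of order $t$ lies in $S_t$, and $\dim S_t\le r$.

We treat tensors as Euclidean vectors and write $\mathcal P_U$ for the orthogonal projection onto $U$. The letter $U$ also denotes a matrix whose columns are an orthonormal basis of that subspace. The restrictions of $x$ and $U$ to the coordinates in $\Omega$ are $x_\Omega$ and $U_\Omega$.

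**Definition 1.** The **coherence** of a $d$-dimensional subspace $U\subset\mathbb R^n$ is $\mu(U)=\frac nd\max_i\|\mathcal P_Ue_i\|^2$. It is always at least $1$.

**Definition 2.** A collection of coordinates $\Omega$ **determines** a subspace $S$ if $x\mapsto x_\Omega$ is injective on $S$.

The sampling rule in [9] has two readings, and we cover both. A **sample of size $m$** from $N$ coordinates is either of the following.

- *With replacement:* $m$ independent uniform draws, where $m$ is an integer.
- *Bernoulli:* a set containing each coordinate independently with probability $\min\{1,m/N\}$.

In both cases $\mathbb E|\Omega|\le m$, where repetitions are counted.

## 4 Exact Completion Problems

The algorithm of [9] keeps the span $U$ of the slices completed so far. Each call draws one sample and uses it for all of its slices.

> **Algorithm 1: Sequential Tensor Completion [9].** The input is a subtensor $\mathbb X$ of order $t$, initially $\mathbb M$.
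>
> 1. If $t=1$, read all of $\mathbb X$ and return it.
> 2. Set $U=\{0\}$. Draw a fresh sample $\Omega$ of size $m_t$ from $[n_1]\times\cdots\times[n_{t-1}]$.
> 3. For each slice $x$ of $\mathbb X$, read $x_\Omega$.
>    - (a) If $x_\Omega$ is outside the column span of $U_\Omega$, obtain $\hat x$ by a recursive call on $x$. Append $\mathcal P_{U^\perp}\hat x/\|\mathcal P_{U^\perp}\hat x\|$ to $U$.
>    - (b) Otherwise set $\hat x=U(U_\Omega^\top U_\Omega)^{-1}U_\Omega^\top x_\Omega$, read as $0$ when $U=\{0\}$.
> 4. Return the tensor with slices $\hat x$.

A run that meets an undefined operation halts and counts as a failure. We now state the guarantee. The proofs are in the appendix.

**Theorem 1.** *Suppose that $A^{(1)},\dots,A^{(T-1)}$ have coherence at most $\mu_0$. Let $\epsilon\in(0,1)$, and let $m_t\ge(r\mu_0)^{t-1}\log(r/\epsilon)$ for $2\le t\le T$. Put*
$$\tau=\epsilon\sum_{j=0}^{T-2}r^j,\qquad B=r^{T-1}n_1+\sum_{t=2}^Tr^{T-t}n_tm_t.$$
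*With probability at least $1-\tau$, Algorithm 1 returns $\mathbb M$ after reading at most $Q$ entries, where $Q$ is a random variable with $\mathbb EQ\le B$. Under sampling with replacement, $Q=B$.*

*If the algorithm is halted whenever a call attempts an $(r+1)$st recursive call, then the same guarantee holds and every run reads at most $Q$ entries.*

The main theorem of Krishnamurthy and Singh is a special case.

**Corollary 2** ([9, Theorem 1]). *Under the same coherence assumption, let $\delta\in(0,1)$ and*
$$m_t=36\,r^{t-1/2}\mu_0^{t-1}\log(2r/\delta),$$
*rounded down when sampling with replacement. With probability at least $1-5\delta Tr^T$, Algorithm 1 recovers $\mathbb M$ exactly, with expected sample complexity*
$$\mathbb EQ\le36\Big(\sum_{t=1}^Tn_t\Big)r^{T-1/2}\mu_0^{T-1}\log(2r/\delta).\tag{1}$$

The count $Q$ charges for $r$ recursive calls per call, exactly as the count in [9] does. Further calls can occur only after a wrong answer has been returned. With the halting rule, (1) bounds the expected cost over all runs, including failures. Without it, that expectation is at most $1+\delta^{32}$ times the bound in (1) whenever the stated success probability is positive. Appendix E proves this and shows that some factor above one is then unavoidable.

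For matrices, Theorem 1 says that $\lceil r\mu_0\log(r/\epsilon)\rceil$ draws per column and at most $r$ full columns give exact recovery with probability at least $1-\epsilon$.

The following statement takes the place of the subspace detection theorem of [9].

**Theorem 3.** *Let $\kappa\ge1$, and let $S\subset\mathbb R^N$ be a subspace such that $\|x\|_\infty^2\le\frac\kappa N\|x\|_2^2$ for all $x\in S$. A sample of size $m$ fails to determine $S$ with probability at most $(\dim S)\,e^{-m/\kappa}$.*

We apply it only to $S_1,\dots,S_{T-1}$, which are fixed before the algorithm starts. A sample that determines $S_{t-1}$ serves for all tests and reconstructions in a call of order $t$. It therefore does not matter that $U$ depends on the sample.

## 5 Conclusions and Open Problems

Exact adaptive completion needs only injectivity of the sampling map, and injectivity follows from counting dimensions. Two questions lie beyond this argument.

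1. Is there an equally short analysis with noise? The dimension of a kernel says nothing about conditioning, so our proof does not give the noisy guarantee or the quantitative detection theorem of [9].
2. Under the hypotheses of Theorem 1 alone, what is the best dependence on $r$ and $\mu_0$ among all adaptive algorithms?

## A Proof of Theorem 1

Arrange the possible calls in a tree, in which the $k$th child of a node is its $k$th recursive call. Draw the independent samples of all nodes in advance. Let $\mathcal T$ be the subtree obtained by starting at the root and keeping the first $r$ children of each node. It has $r^{T-t}$ nodes of order $t$.

**The good event.** By Lemma 4 below, Theorem 3 applies to $S_{t-1}$ with $\kappa=(r\mu_0)^{t-1}$. So the sample at a node of order $t\ge2$ fails to determine $S_{t-1}$ with probability at most $re^{-m_t/\kappa}\le\epsilon$. By a union bound, with probability at least $1-\tau$ no sample in $\mathcal T$ fails. Assume this event.

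**Recovery.** We show by induction on $t$ that each call of order $t$ in $\mathcal T$ returns its input and makes at most $r$ recursive calls. This is clear for $t=1$.

For $t\ge2$, the loop maintains the following invariant: $U\subset S_{t-1}$, and $\dim U$ is the number of recursive calls made so far. Let $x\in S_{t-1}$ be the next slice. Restriction to $\Omega$ is injective on $S_{t-1}$, so $x_\Omega$ lies in the column span of $U_\Omega$ exactly when $x\in U$.

- If $x\notin U$, then $\dim U<\dim S_{t-1}\le r$. The recursive call in step (a) therefore belongs to $\mathcal T$, and by induction it returns $x$. Adding $x$ to $U$ preserves the invariant.
- If $x=Uc$, then $x_\Omega=U_\Omega c$. By injectivity $U_\Omega$ has independent columns, so step (b) returns $Uc=x$.

Every slice is recovered, and $\dim U\le r$ bounds the number of recursive calls. This completes the induction.

**Cost.** A run that stays inside $\mathcal T$ reads at most
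$$Q=r^{T-1}n_1+\sum_{t=2}^T\ \sum_{v\in\mathcal T\text{ of order }t}n_t|\Omega_v|$$
entries, where $\Omega_v$ is the sample at node $v$. We have $\mathbb EQ\le B$, and $Q=B$ under sampling with replacement. On the good event the run stays inside $\mathcal T$. The halting rule keeps every run inside $\mathcal T$ and is never triggered on the good event. ∎

## B Proof of Corollary 2

Put $z_t=r^{t-1/2}\mu_0^{t-1}\log(2r/\delta)$. Since $z_t\ge\log2>1/2$, we have $34z_t\le m_t\le36z_t$, even after rounding. Theorem 1 therefore applies with $\epsilon=\delta$, and $\tau\le5\delta Tr^T$. Since $\mu_0\ge1$, the coefficient of each $n_t$ in $B$ is at most $36z_T$. This gives (1). ∎

## C A Property of Incoherence

This is the product computation of [9], in the pointwise form that we need.

**Lemma 4.** *Under the hypotheses of Theorem 1, every $x\in S_t$ with $t\le T-1$ satisfies*
$$\|x\|_\infty^2\le\frac{(r\mu_0)^t}{n_1\cdots n_t}\|x\|_2^2.$$

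*Proof.* The orthogonal projection $\mathcal P_{A^{(1)}}\otimes\cdots\otimes\mathcal P_{A^{(t)}}$ fixes $x$. By Cauchy–Schwarz, the coherence bound and $\dim A^{(s)}\le r$,
$$x(i_1,\dots,i_t)^2=\big\langle x,\ \mathcal P_{A^{(1)}}e_{i_1}\otimes\cdots\otimes\mathcal P_{A^{(t)}}e_{i_t}\big\rangle^2\le\|x\|_2^2\prod_{s=1}^t\frac{r\mu_0}{n_s}.\qquad∎$$

## D Proof of Theorem 3

For any subspace $K\subset S$,
$$\sum_{i=1}^N\|\mathcal P_Ke_i\|^2=\dim K,\qquad\|\mathcal P_Ke_i\|^2=\max_{x\in K,\ \|x\|_2\le1}x(i)^2\le\frac\kappa N.$$
Hence at least a fraction $(\dim K)/\kappa$ of the coordinates are not identically zero on $K$.

Draw coordinates uniformly and independently. Let $K_j$ be the space of vectors in $S$ that vanish on the first $j$ draws. Drawing a coordinate that is not identically zero on $K_j$ lowers the dimension by one, so
$$\mathbb E[\dim K_{j+1}\mid K_j]\le(1-1/\kappa)\dim K_j.$$
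It follows that
$$\mathbb P(K_m\ne\{0\})\le\mathbb E\dim K_m\le(\dim S)(1-1/\kappa)^m\le(\dim S)\,e^{-m/\kappa}.$$
This proves the theorem for sampling with replacement.

For Bernoulli sampling, make a Poisson number $L$ of draws with mean $m$. The failure probability is at most $(\dim S)\,\mathbb E(1-1/\kappa)^L=(\dim S)\,e^{-m/\kappa}$. Each coordinate now appears independently with probability $1-e^{-m/N}\le\min\{1,m/N\}$. The Bernoulli sample can thus be coupled to contain these draws, and adding coordinates preserves injectivity. ∎

## E The Cost of Failed Runs

The proof of the main theorem is complete. This section concerns only the expected cost when runs may continue after an error.

**Proposition 5.** *In the setting of Theorem 1, suppose that $\tau<1$. Without the halting rule, the expected number of entries read is at most $(1-\tau)^{-(T-2)}B$.*

*Proof.* The input of every call is a true subtensor. Applying Appendix A to the tree below a call shows that, given the past, it returns its input with probability at least $1-\tau$.

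Within a call of order $t$, a slice sent to step (a) lies outside $U$, and $U$ contains all slices returned by earlier recursive calls. The correctly returned slices are therefore linearly independent in $S_{t-1}$, so there are at most $r$ of them. Consequently a call makes at most $r/(1-\tau)$ recursive calls in expectation. A call of order $2$ makes at most $r$, since its children never err.

Each sample is independent of the event that its call is made. Summing the expected costs over the levels gives the bound. ∎

With the parameters of Corollary 2, the inequality $m_t\ge34z_t$ lets us take $\epsilon=\delta^{34}$. If $5\delta Tr^T\le1$, then $T\tau\le T^2r^T\delta^{34}\le\delta^{32}/25$. The factor in Proposition 5 is then at most $(1-T\tau)^{-1}\le1+\delta^{32}$.

**The factor cannot be replaced by one.** Use Bernoulli sampling and the parameters of Corollary 2, with $T=3$, $r=2$ and $n_1,n_2$ even. Let $a_1,a_2$ be the indicators of the two halves of $[n_1]$. Let $b_1=(1,1,\dots)$ and $b_2=(1,-1,\dots)$ in $\mathbb R^{n_2}$. Take the tensor with the three slices $X,X,Y$, where
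$$X=a_1\otimes b_1+a_2\otimes b_2,\qquad Y=a_1\otimes b_1.$$
Here $\mu_0=1$ and $m_3=2m_2$, and the bound in (1) equals $2m_2(n_1+n_2+3)$.

Let $q$ be the probability that a call of order $2$ misses a given half of the rows. Choose $n_1>m_2$ so large that $\frac12e^{-m_2/2}\le q\le e^{-m_2/2}$. Divide $[n_1]\times[n_2]$ into quarters by row half and column parity. The root's sample misses a given quarter with probability at most $2q$, and a given half with probability at most $4q^2$. Let $C$ be the number of recursive calls made by the root.

The first child returns $X$ if its sample meets both halves. It returns $Z_k=(a_1+a_2)\otimes b_k$ if its sample meets only half $k$. None of these matrices has a zero entry.

- Suppose that the root meets both halves and the first child meets at least one. Then $X_\Omega$ and $Y_\Omega$ are independent, so $C\ge2$. Thus $\mathbb P(C<2)=O(q^2)$.
- Suppose that the root meets all quarters, the first child meets exactly one half, and the second child meets both. The matrices $Z_k,X,Y$ are independent and constant on quarters, so $C=3$. Thus $\mathbb P(C=3)\ge2q-O(q^2)$.

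For small $\delta$ this gives $\mathbb EC\ge2+q$, uniformly in $n_2$. Each of these calls reads at least $m_2n_2$ entries of its own slice in expectation. The expected cost is therefore at least $(2+q)m_2n_2$, which exceeds the bound in (1) for large $n_2$.
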